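# The Minimax Regret Exponent for Controlling Unknown Time-Varying Systems with General Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown, arbitrarily time-varying linear system with general convex costs, where regret is measured against the best linear state-feedback gain. For $n$ states and $m$ inputs, Minasyan, Gradu, Simchowitz and Hazan obtained regret of order $T^{1-1/(2(nm+3))}$. They gave only computational evidence that the exponent must depend on the dimension. We determine the optimal exponent: for every $n\ge3$ and $m\ge1$, the minimax regret is $T^{(nm+1)/(nm+3)+o(1)}$. The upper bound holds on every time interval. It combines local convexity, a multiscale decomposition of the costs, and a slowly moving sequence of gains. The lower bound holds for all controllers, including nonlinear and computationally unbounded ones, even if the dynamics are contractive and the costs are known in advance. Its main ingredient is a construction in which three state coordinates force any controller to imitate a slowly changing linear policy.

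## 1 Introduction

Linear time-varying (LTV) models arise whenever a nonlinear plant is linearized along a trajectory, and their coefficients are rarely known in advance. We consider the system $x_{t+1}=A_tx_t+B_tu_t+w_t$, with $(A_t,B_t,w_t)$ unknown and with no bound on how fast they change. The objective is to minimize

$$\mathcal R_I(K)=\sum_{t\in I}\big(c_t(x_t,u_t)-c_t(x_t^K,Kx_t^K)\big),\tag{1}$$

where $I$ is a time interval, $c_t$ is a convex cost, and $x^K_t$ is the state under the policy $u=Kx$.

For time-invariant systems, the exponent of $T$ does not depend on the dimension. The regret is $\widetilde O(\sqrt T)$ for known dynamics [1] and $\widetilde O(T^{2/3})$ for unknown dynamics [2]. The latter improves to $\widetilde O(\sqrt T)$ under stochastic noise [3]. These methods are improper: they replace the nonconvex search over gains by a convex search over disturbance-based policies. For known dynamics, a recent reduction to learning with switching costs covers general policy classes [4].

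Convex parametrizations remain useful for time-varying systems whose matrices are revealed [5]. When the matrices stay hidden, Minasyan et al. [6] showed that sublinear regret against these parametrizations is impossible. They also showed that state feedback remains learnable, with regret of order $T^{1-1/(2(D+3))}$, where $D=nm$. Applying an $N^{1/3}T^{2/3}$ bound for $N$ controllers, as in [7], to a net of gains leads to the better exponent $1-1/(D+3)$. As evidence against a dimension-free exponent, [6] proves that offline planning is NP-hard, and notes that this does not exclude improper learning. This leaves the following question.

*What is the optimal regret against state feedback in an unknown LTV system with general convex costs?*

We show that the optimal exponent is $1-2/(D+3)$ whenever $n\ge3$.

The upper bound uses minimax duality and information ratios [8, 9], together with Lattimore's exploratory distributions for convex functions [10]. It adapts the tree-based slow movement of [11] and the chaining of loss estimates of [12].

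The lower bound uses the multiscale random walk of [13] and a hidden oscillation in the spirit of [14]. That nonlinear losses with memory can simulate switching costs was observed for finitely many actions in [15]. The difficulty here is that the total cost is convex in the inputs, and a controller need not use a gain at all. We overcome it by making the dynamics *query* the controller for the entries of its gain and *audit* the replies for consistency.

**Paper Structure.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 derives them from a sequence of lemmas. The lemmas are proved in the Appendix.

**Table 1.** Regret against state feedback with general convex costs, in fixed dimension.

| Ref. | Dynamics | Known | Noise | Regret |
|---|---|---|---|---|
| [1] | Time-invariant | Yes | Adversarial | $\widetilde O(\sqrt T)$ |
| [2] | Time-invariant | No | Adversarial | $\widetilde O(T^{2/3})$ |
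| [3] | Time-invariant | No | Stochastic | $\widetilde O(\sqrt T)$ |
| [6] | Time-varying | No | Adversarial | $\widetilde O(T^{1-1/(2(D+3))})$ |
| Theorem 4.1 ($D\ge3$) | Time-varying | No | Adversarial | $\widetilde O(T^{1-2/(D+3)})$ |
| Theorem 4.2 ($n\ge3$) | Time-varying | No | Adversarial | $\ge T^{1-2/(D+3)-o(1)}$ |

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. A gain is identified with the vector of its $D=nm$ entries, with entrywise norms $\|\cdot\|_F$ and $\|\cdot\|_1$. The constants $C,c>0$ depend on neither $T$ nor the instance, and $T$ is assumed large. The symbol $\widetilde O$ hides such constants and powers of $\log T$, both of which may depend on $n$ and $m$.

### 2.1 Problem Formulation

An oblivious adversary fixes an *instance* $(A_t,B_t,w_t,c_t)_{t\le T}$. The initial state is $x_1=0\in\mathbb R^n$. At time $t$, the controller chooses any $u_t\in\mathbb R^m$, possibly at random. It then observes the function $c_t$ and the state

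$$x_{t+1}=A_tx_t+B_tu_t+w_t.$$

The controller knows $T$, a comparator set $\mathcal K\subset\mathbb R^{m\times n}$, and constants $R\ge1$ and $\rho\in(0,1)$. The model follows [6].

**Assumption 2.1.** For all $K\in\mathcal K$ and all $t$, we have $\|K\|,\|B_t\|,\|w_t\|\le R$. Every product of $s$ consecutive matrices $A_t+B_tK$ has norm at most $R\rho^s$.

**Assumption 2.2.** Each $c_t$ is convex in $\xi=(x,u)$ and satisfies $0\le c_t(\xi)\le R\max(1,\|\xi\|^2)$. Its subgradients at $\xi$ have norm at most $R\max(1,\|\xi\|)$.

**Definition 2.3 (Minimax regret).** With instances restricted by these assumptions,

$$\mathcal R_T^*=\inf_{\text{controllers}}\ \sup_{\text{instances}}\ \sup_{K\in\mathcal K}\ \mathbb E\,\mathcal R_{[T]}(K).$$

We abbreviate $\xi_t=(x_t,u_t)$, $\phi_t(K)=(x_t^K,Kx_t^K)$ and $f_t=c_t\circ\phi_t$.

## 3 Algorithms

We describe a strategy against a known, finitely supported prior. Minimax duality removes the prior in Section 5.1.

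Let $\bar D=\max(D,3)$, $J=\lceil(\log_2T)/(\bar D+3)\rceil$, $q=\lceil2\log_2T\rceil$ and $\delta=(1-\rho)/(2R^2)$.

**Cubes.** Tile $\mathbb R^D$ by half-open cubes of diameter $\delta/4$, and keep those that meet $\mathcal K$. These are the level-$0$ cubes. Repeated dyadic subdivision gives at most $C2^{Dj}$ cubes at level $j$. A *cell* is a level-$J$ cube. The grid $\mathcal G$ consists of the centers of the level-$q$ cubes.

**Blocks.** Divide time into blocks of length $L=4^J$. For $0\le j\le J$, each block splits into $2^j$ equal level-$j$ intervals.

The prior is on triples consisting of an instance, an interval $I$ made of whole blocks, and a comparator $K^*\in\mathcal G$.

### 3.1 Online Planning

At the start of a block, condition the prior on the past records (defined below) and on the event that this block lies in $I$. If that event has posterior probability zero, play any fixed gain in $\mathcal G$. Otherwise, let $F=\sum_{t\in\text{block}}f_t$. For grid points $k$ and cells $z$ of positive probability, set

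$$p_k=\mathbb P(K^*=k),\qquad p_z=\mathbb P(K^*\in z),$$

$$\bar F=\mathbb EF,\qquad F_k=\mathbb E[F\mid K^*=k],\qquad F_z=\mathbb E[F\mid K^*\in z].$$

The function $F$ is nearly convex on each cell, which yields a local exploration rule.

**Lemma 3.1.** There is $\beta=O(\log T)$ such that each cell $z$ has a distribution $\pi_z$ on $\mathcal G\cap z$ with

$$\int F_z\,d\pi_z-\sum_{k\in z}\frac{p_k}{p_z}F_k(k)\le C+\sqrt{\beta V_z},\qquad V_z:=\sum_{k\in z}\frac{p_k}{p_z}\int(F_z-F_k)^2d\pi_z.$$

The plan for the block is $\pi=\sum_zp_z\pi_z$.

### 3.2 Policy Execution

**Slow sampling.** Assign to the block a level-$0$ cube drawn according to $\pi$. For $j=1,\dots,J$, assign to each level-$j$ interval a level-$j$ cube, drawn independently from $\pi$ conditioned on the cube of its parent interval. On each level-$J$ interval, play one gain drawn from $\pi$ conditioned on the assigned cell. Every resulting gain $K_t$ has law $\pi$.

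Call a path in $\mathcal G^L$ *admissible* if it is constant on level-$J$ intervals and stays in one level-$j$ cube on each level-$j$ interval. The sampled path is admissible.

**Cost layers.** Let $c_{t,j}(\xi)=\mathbb E\,c_t(\xi+2^{-j}Z)$, with $Z$ standard Gaussian. Write $c_t=\sum_{j=0}^{J+1}g_{t,j}$, where

$$g_{t,0}=c_{t,0},\qquad g_{t,j}=c_{t,j}-c_{t,j-1}\ \ (1\le j\le J),\qquad g_{t,J+1}=c_t-c_{t,J}.$$

Let $\hat g_{t,j}$ be $g_{t,j}(\xi_t)$ rounded to a multiple of $1/T$. The *record* of a block consists of its path and these numbers.

> **Algorithm 1 (Multiscale gain exploration).** For each block:
> 1. Compute the conditional posterior and the plan $\pi$.
> 2. Draw a path $(K_t)$ by slow sampling.
> 3. Play $u_t=K_tx_t$ and store the record.

**Proposition 3.2.** Under any sequence of admissible paths, $\|\xi_t\|\le C$ and $\|\xi_t-\phi_t(K_t)\|\le\varepsilon_t$. The numbers $\varepsilon_t$ depend on neither the instance nor the paths, and their sum over a block is at most $CJ$.

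Both statements are proved in Appendix A.

## 4 Main Results

**Theorem 4.1 (Upper bound).** For all $n,m,\mathcal K,R,\rho$, there is a controller such that, for every instance satisfying Assumptions 2.1 and 2.2, every interval $I\subseteq[T]$ and every $K\in\mathcal K$,

$$\mathbb E\,\mathcal R_I(K)=\widetilde O\Big(T^{\frac{\bar D+1}{\bar D+3}}\Big).$$

**Theorem 4.2 (Lower bound).** Let $n\ge3$, $m\ge1$, $\mathcal K=\{K:\|K\|\le1\}$, $R\ge12$ and $\rho\ge1/2$. Then

$$\mathcal R_T^*\ge T^{\frac{D+1}{D+3}-o(1)}.$$

This holds even if $\|A_t\|+\|B_t\|\le1/2$ for all $t$, and the costs are $4$-Lipschitz and known in advance.

**Corollary 4.3.** In the setting of Theorem 4.2,

$$\lim_{T\to\infty}\frac{\log\mathcal R_T^*}{\log T}=\frac{nm+1}{nm+3}.$$

In particular, no controller has regret $C(n,m)\,T^{1-\alpha}$ with $\alpha>0$ independent of the dimension.

**Remark 4.4.** The horizon needed for average regret $\varepsilon$ is $\varepsilon^{-(nm+3)/2+o(1)}$. The bound of [6] requires $\varepsilon^{-2(nm+3)}$, which is the fourth power of the optimum.

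**Remark 4.5.** The results are statistical and concern fixed dimension. We make no claim of computational efficiency.

## 5 Analysis

### 5.1 Analysis of the Upper Bound

Fix a block, and write $\langle\cdot,\cdot\rangle_\pi$ for the inner product of $L_2(\pi)$. For $k$ in a cell $z$, define

$$h_k=\frac{F_z-F_k}{\sqrt{V_z}},\qquad W_k=\frac{\mathbf 1_z}{p_z}\big(1+\sqrt\beta\,h_k\big),$$

with $h_k=0$ if $V_z=0$. These weights express regret as a linear function of the costs.

**Lemma 5.1.** We have $\int\bar F\,d\pi-\sum_kp_kF_k(k)\le C+\sum_kp_k\langle\bar F-F_k,W_k\rangle_\pi$.

Coarse layers of the cost can be estimated from distant gains. For $j\le J$, consider the functions that are polynomials of degree at most $q$ on the level-$j$ cube containing $k$, and zero elsewhere. Let $W_{k,j}$ be the orthogonal projection of $W_k$ onto this space. Put $W_{k,J+1}=W_k$ and

$$X_k=\sum_{t\in\text{block}}\ \sum_{j=0}^{J+1}\hat g_{t,j}\,W_{k,j}(K_t).$$

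**Lemma 5.2.** There are numbers $b_k$ and functions $\bar X_k$ of the path alone such that, for every instance,

$$|\mathbb E_{\rm path}X_k-\langle F,W_k\rangle_\pi|\le b_k,\qquad|X_k|\le\bar X_k.$$

Moreover, $\sum_kp_kb_k=\widetilde O(1)$ and $\sum_kp_k\mathbb E\bar X_k^2\le\Sigma$, where $\Sigma=\widetilde O(L^22^{(\bar D-3)J})$.

These lemmas are proved in Appendix B.

**Proof of Theorem 4.1.** Under the conditional posterior, let $P$ be the law of the block's record $O$, and let $P_k$ be its law given $K^*=k$. The path has the same law under both. Cauchy–Schwarz and $\sum(\sqrt P-\sqrt{P_k})^2\le\mathrm{KL}(P_k\|P)$ give

$$\mathbb E_PX_k-\mathbb E_{P_k}X_k\le2\sqrt{\mathbb E\bar X_k^2\cdot\mathrm{KL}(P_k\|P)}.$$

By Proposition 3.2 and Lemmas 5.1 and 5.2, the conditional expected regret of the block is therefore at most $\widetilde O(1)+2\sqrt{\Sigma\,\iota}$. Here $\iota=\sum_kp_k\mathrm{KL}(P_k\|P)$.

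Let $a$ be the posterior probability that the block lies in $I$. By the chain rule, $a\iota$ is at most the mutual information between $(I,K^*)$ and $O$, given the past records. In expectation, these informations sum over blocks to at most the entropy of $(I,K^*)$, which is $O(\log T)$. Since $a\sqrt\iota\le\sqrt{a\iota}$, the Bayesian regret is

$$\widetilde O\Big(\frac TL+\sqrt{\frac TL\,\Sigma}\Big)=\widetilde O\Big(T4^{-J}+\sqrt{T2^{(\bar D-1)J}}\Big)=\widetilde O\Big(T^{\frac{\bar D+1}{\bar D+3}}\Big).$$

Records take finitely many values, so there are finitely many deterministic maps from past records to admissible paths. Payoffs are bounded. The minimax theorem thus gives one mixture of these maps that attains the bound against every triple. Rounding $K$ to $\mathcal G$ costs $O(1)$, and rounding $I$ to whole blocks costs $O(L)$. ∎

### 5.2 Analysis of the Lower Bound

Fix $0<\epsilon<1/(14D+32)$. Constants may now depend on $\epsilon$. Set

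$$\eta=T^{-\epsilon},\quad N=\lceil3/\epsilon\rceil+1,\quad r=\eta^5T^{-1/(D+3)},\quad\varsigma=\eta^{D+1},\quad\gamma=\eta^{5D+2}.$$

A *noise* is a fresh variable with density $\varpi(y)\propto e^{-(|y|-1)_+/\eta}$ on $[-2,2]$. On $[-1,1]$ this density equals a constant $\varpi_0\in[1/4,1/2]$. Let $\gamma'=\frac12\varpi_0\gamma\eta^{2D-1}$.

**Queries.** Regard the first two state coordinates as *registers* $\theta\in\mathbb R^2$. A query for the entry $(j,i)$ is the following exchange.

1. The environment shows a multiplier $\mu=\mu_0+\langle\alpha,\theta\rangle$.
2. The controller gives a reply $d\in\mathbb R$.
3. The environment shows new registers and an output, $(\theta^+,\zeta)=U\theta+bd+w\in\mathbb R^3$.

The coefficients are hidden and fixed in advance. They satisfy $|\mu_0|\le6$, $\|\alpha\|,\|U\|\le C\eta$, $\|b\|\le C\eta^2$ and $\|w\|_\infty\le2+C\eta$.

**Lemma 5.3.** If $n\ge3$, a query can be implemented in $N+1$ steps with $\|A_t\|+\|B_t\|\le1/2$ and $\|w_t\|\le4$, ending in the state $(\theta^+,\zeta,0,\dots,0)$. With controls $u^{(0)},\dots,u^{(N)}$, the following hold.

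(i) The reply is $d=4^Nu_j^{(N)}-4^{N-1}u_j^{(N-1)}$.

(ii) All states are functions of the shown values and the controls.

(iii) Every policy $K\in\mathcal K$ has $\|u_t\|\le8$ and replies $\mu K_{ji}+O(T^{-3})$.

A register *stores $y$ at age $a$* if its value is $\eta^{a+1}y$ plus a noise. A query can store a bounded multiple of $d$ at age $1$. It can also add such a multiple to a stored number and raise its age by one, because $w$ can cancel the old noise. The updated value $\eta^{a+1}y$ can be sent to the output, with or without noise.

**Rounds.** Number the entries of a gain $l=1,\dots,D$. Round $e$ has $4D$ queries, indexed by $\tau$, and query $\tau$ concerns entry $l(\tau)$. Its normalized reply is $k_{e,\tau}=d/\mu$. Draw $\Lambda_{e,\tau}$ independently and uniformly from $\{-1,0,1\}$.

Throughout round $e$, one register stores the running sum $\sum_\tau\Lambda_{e,\tau}k_{e,\tau}$, which we call the *ledger*. The two registers alternate in this role from round to round. The other register is used as follows.

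- **Audit ($D$ queries).** Query each entry $l$ with $\mu=1$. The register still holds the ledger of round $e-1$, and we subtract $k_{e,l}\sum_{\tau:l(\tau)=l}\Lambda_{e-1,\tau}$ from it. The last query clears the register and outputs, without noise,
$$\eta^{5D+1}\sum_\tau\Lambda_{e-1,\tau}\big(k_{e-1,\tau}-k_{e,l(\tau)}\big).$$
We charge the absolute value $\mathsf a_{e-1}$ of this output. In round $1$ nothing is charged.

- **Test ($D$ queries).** Query each entry with $\mu=1$, and let $K_e\in\mathbb R^D$ collect the replies. With probability $1/2$ the test is *genuine*. In that case, draw $\Gamma$ uniformly from $[-1,1]^D$ and accumulate $\langle\Gamma,K_e\rangle$. The register shows $o_l=y_l(\Gamma,K_e)+\nu_l$, where $y_l(\Gamma,K)=\eta^{l+1}\sum_{l'\le l}\Gamma_{l'}K_{l'}$. The last query outputs $\zeta=\varsigma\langle\Gamma,K_e\rangle+\nu_0$. Here $\nu_0,\dots,\nu_D$ are noises. Otherwise the test is a *decoy*: $o_l=\nu_l$, and $\zeta$ is drawn as specified below. In both cases we charge $\gamma|\zeta|$.

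- **Rebate ($2D$ queries).** Query each entry twice in a row, at indices $\tau-1$ and $\tau$. The first query has $\mu=1$, and its reply $d_1$ is stored. The second has $\mu=3+\nu+\eta^3d_1\mathbf 1\{\Lambda_{e,\tau}=0\}$, with a noise $\nu$. If its reply is $d_2$, we charge $\gamma'(3d_1-d_2)$.

Unspecified outputs and register values are zero. Whenever $\Lambda_{e,\tau}\ne0$, the multiplier is fixed in advance, so the ledger update is a valid query.

The rebate cancels the average curvature of the test cost, so that all gains are equally good. The audit makes inconsistent replies unprofitable.

We run $E=\lfloor T/(4D(N+1))\rfloor-1$ rounds and one more audit, and then set the dynamics to zero. Every step also carries the cost $8+2(\|u\|-8)_+$. Output charges are multiples of $|x_3|$. By Lemma 5.3(i), rebates are linear in the controls, with coefficients $o(1)$. The costs are therefore deterministic, convex, nonnegative and $4$-Lipschitz, and both assumptions hold with $R=12$ and $\rho=1/2$.

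**Decoys.** Let $(\varphi_\omega)$ be the sines and cosines of period $8$ in $(o,s)\in[-4,4]^{D+1}$ whose integer frequency $\omega$ has positive $s$-component. Put $\lambda_\omega=\eta(1+\|\omega\|)^{-D-2}$. Let $\Xi_1,\Xi_2,\dots$ be independent random series in the functions $\lambda_\omega\varphi_\omega$, with independent standard Gaussian coefficients.

Following [13], let $\mathrm{pa}(e)$ be $e$ minus the largest power of two dividing $e$, and set

$$\Theta_0=0,\qquad\Theta_e=\Theta_{\mathrm{pa}(e)}+\Xi_e.$$

In a decoy, $s=\zeta/(\varsigma r)$ has conditional density $(1+\Theta_e(o,s))/8$ on $[-4,4]$. If $\|\Theta_e\|_\infty>1$, we use the uniform density instead. This defines a distribution $\mathbb P_0$ over instances.

**Planting a gain.** Let $\mathcal V\subset\mathcal K$ be $5r$-separated in $\|\cdot\|_1$, with $|\mathcal V|\ge cr^{-D}$. Fix a smooth $\chi_1$ supported in $(-1/2,1/2)$, with $0\le\chi_1\le\chi_1(0)=1$. Put

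$$\chi(\Gamma,\nu)=\prod_{l=1}^D\chi_1(\Gamma_l)\chi_1(\nu_l),\qquad\Psi(s)=-c_0\eta^2\chi_1(s)\cos(s/\eta),\qquad\psi=\Psi'',$$

where the constant $c_0>0$ ensures $|\psi|\le1/4$. For $v\in\mathcal V$, the distribution $\mathbb P_v$ differs from $\mathbb P_0$ only in genuine tests. There, $\nu_0$ has conditional density

$$\varpi(\nu_0)+\chi(\Gamma,\nu_{1:D})\,\psi\Big(\frac{\nu_0+\varsigma\langle\Gamma,v\rangle}{\varsigma r}\Big).\tag{2}$$

This is a density, since the added term has integral zero, is supported in $[-1,1]$, and is at most $\varpi_0$ in absolute value. The advantage of $v$ per round will be

$$\Delta=c_0\gamma(\varsigma r\eta)^2\,\mathbb E\chi=\Theta(\eta^{7D+6}r^2).$$

**Movement.** Call round $e$ *regular* if all controls in it and in the following audit have norm at most $9$. Replies are then bounded by $\kappa=18\cdot4^N$. Define

$$\mathsf m_e=\sum_\tau|k_{e,\tau}-k_{e+1,l(\tau)}|\ \text{ on regular rounds},\qquad\mathsf P=\sum_t(\|u_t\|-8)_+,$$

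with $\mathsf m_e=0$ on other rounds. Let $\mathsf M=\mathsf P+\sum_e\mathsf m_e$. There are at most $2\mathsf P$ irregular rounds. Finally, let $\bar K_e$ be the vector of audit replies in round $e$, clipped to $[-\kappa,\kappa]^D$.

The next three lemmas hold for every controller with finite expected cost. They are proved in Appendices C and D.

**Lemma 5.4.** Under $\mathbb P_0$ and under each $\mathbb P_v$, we have $\mathbb E\,\mathsf a_e\ge c\eta^{5D+1}\mathbb E\,\mathsf m_e-T^{-2}$.

**Lemma 5.5.** We have

$$\mathbb E_0\mathcal R_{[T]}(0)\ge c\eta^{5D+1}\mathbb E_0\mathsf M-1,\qquad\mathbb E_v\mathcal R_{[T]}(v)\ge\frac{3\Delta}4\sum_{e=1}^E\mathbb P_v\big(\|\bar K_e-v\|_1>r\big)-1.$$

**Lemma 5.6.** Let $\mathrm{TV}_v$ be the total variation distance between the laws of the trajectory under $\mathbb P_0$ and $\mathbb P_v$. Then

$$\frac1{|\mathcal V|}\sum_v\mathrm{TV}_v\le\frac1T+\sqrt{C\eta^{-6}r^{D+1}(1+\mathbb E_0\mathsf M)\log T}.$$

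**Proof of Theorem 4.2.** Our choices give

$$c\,\eta^{7D+16}\,T^{\frac{D+1}{D+3}}\le\Delta E\le r^2T,\tag{3}$$

and the left side tends to infinity. Suppose that some controller has worst-case expected regret at most $\Delta E/4$. The first bound of Lemma 5.5 gives $1+\mathbb E_0\mathsf M\le C\eta^{-5D-1}r^2T$. Since $r^{D+3}T=\eta^{5D+15}$, Lemma 5.6 bounds the average of $\mathrm{TV}_v$ by $T^{-1}+\sqrt{C\eta^8\log T}=o(1)$.

Each $\bar K_e$ lies within distance $r$ of at most one $v$. The average over $v$ of $\mathbb P_v(\|\bar K_e-v\|_1\le r)$ is thus at most $1/|\mathcal V|+o(1)$, uniformly in $e$. The second bound of Lemma 5.5 now gives regret at least $(3/4-o(1))\Delta E$ for some $v$, a contradiction.

Hence $\mathcal R_T^*\ge\Delta E/4$. The class of instances in Definition 2.3 does not depend on $\epsilon$, so the theorem follows from (3) by taking $\epsilon$ arbitrarily small. ∎

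## 6 Conclusion and Future Work

With general convex costs and at least three state coordinates, the optimal regret exponent against state feedback in unknown LTV systems is $(nm+1)/(nm+3)$. The dependence on dimension is statistical, and improper control does not remove it. Two questions remain. The lower bound uses two registers and one scratch coordinate, so it does not cover $n\le2$. Also, the upper and lower bounds match only up to a factor $T^{o(1)}$.

## A Proofs for Section 3

Let $\bar\rho=(1+\rho)/2$.

**Lemma A.1.**

(i) If $K\in\mathcal K$ and complex matrices $K_t$ satisfy $\|K_t-K\|_F\le\delta$, then any product of $s$ consecutive matrices $A_t+B_tK_t$ has norm at most $R\bar\rho^s$.

(ii) On the closure of each level-$0$ cube, $\phi_t$ and $f_t$ are bounded by $C$ and are $C$-Lipschitz, and $f_t+C\|\cdot\|_F^2$ is convex.

(iii) On any fixed bounded set, $g_{t,j}$ is $C$-Lipschitz and $|g_{t,j}|\le C2^{-j}$.

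(iv) For $j\le J$, on each level-$j$ cube, $g_{t,j}\circ\phi_t$ is within $CT^{-2}$ of a polynomial of degree at most $q$.

*Proof.* (i) Expand the product in the perturbations $B_t(K_t-K)$. A term with $i$ perturbations has norm at most $R^{i+1}\rho^{s-i}(R\delta)^i$. The total is at most $R(\rho+R^2\delta)^s=R\bar\rho^s$.

(ii) By (i), the polynomial map $\phi_t$ is bounded by $C$ on the complex $\delta$-neighborhood of $\mathcal K$. Cauchy's estimates bound its first two derivatives on the $\delta/2$-neighborhood. On bounded sets, $c_t$ is a supremum of affine functions with bounded slopes. Each such function composed with $\phi_t$ has bounded Hessian, which gives the convexity claim.

(iii) By Assumption 2.2, on bounded sets each $c_{t,j}$ is $C$-Lipschitz and within $C2^{-j}$ of $c_t$.

(iv) The function $c_{t,j}$ extends to an entire function satisfying

$$|c_{t,j}(\xi+\mathrm i\xi')|\le e^{4^j\|\xi'\|^2/2}\,\mathbb E\,c_t(\xi+2^{-j}Z).$$

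Consider the complex ball about the cube's center whose radius is the cube's diameter. On this ball $\|\mathrm{Im}\,\phi_t\|\le C2^{-j}$, so $|g_{t,j}\circ\phi_t|\le C$. The cube lies within half that radius. By Cauchy's estimate along complex lines, the Taylor term of degree $i$ is at most $C2^{-i}$ on the cube. Truncate at degree $q$. ∎

**Proof of Proposition 3.2.** Within a block, all gains lie in one level-$0$ cube, so Lemma A.1(i) applies. After $s$ steps of the block, the state has norm at most $R\bar\rho^s\|x_{\rm start}\|+C$. Since $R\bar\rho^L\le1/2$, the states are uniformly bounded.

The error $x_t-x_t^{K_t}$ evolves by the matrices $A_t+B_tK_t$. It is at most $C$ at the start of the block, and it jumps by at most $C\|K_t-K_{t-1}\|_F$ at a switch. Switches occur only at midpoints of level-$j$ intervals with $j<J$. There are $2^j$ such midpoints, and each has a jump of at most $C2^{-j}$. Convolving these deterministic bounds with $C\bar\rho^s$ gives $\varepsilon_t$. ∎

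We use the following published result.

**Theorem A.2 ([10, Theorem 3]).** Let $\mathcal C\subset\mathbb R^D$ be a convex body containing a unit ball, let $n_0$ be a positive integer, and let $m_0=1/((n_0+1)\,\mathrm{diam}(\mathcal C)^2)$. Let $\mathcal F$ be the set of $n_0$-Lipschitz, $m_0$-strongly convex functions from $\mathcal C$ to $[0,1]$. For any $\bar f\in\mathcal F$ and any finitely supported random $f\in\mathcal F$, there is a distribution $\pi'$ on $\mathcal C$ with

$$\int\bar f\,d\pi'-\mathbb E\min f\le\frac1{n_0}+\sqrt{\beta\,\mathbb E\int(\bar f-f)^2d\pi'},\qquad\beta=O\big(D^4\log(n_0D/m_0)\big).$$

**Proof of Lemma 3.1.** Let $K_z$ be the center of $z$. Replace each $G\in\{F_z\}\cup\{F_k:k\in z\}$ by $(G/L+C\|\cdot-K_z\|_F^2)/C'$, and rescale the closure of $z$ to $[-1,1]^D$. By Lemma A.1(ii), for suitable constants these functions take values in $[0,1]$, are $O(1)$-Lipschitz, and are $c4^{-J}$-strongly convex. Theorem A.2 therefore applies with $n_0=T^2$.

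Multiply its conclusion by $C'L$. The added quadratic cancels inside the square root and contributes $O(L4^{-J})=O(1)$ outside it. Rounding $\pi'$ to $\mathcal G\cap z$ changes each function value by $O(LT^{-2})$, and hence each side by $O(1)$. Finally, $\min_zF_k\le F_k(k)$. ∎

## B Proofs for Section 5.1

**Proof of Lemma 5.1.** Since $\sum_{k\in z}p_kh_k=0$,

$$\sum_{k\in z}p_k\langle\bar F-F_k,W_k\rangle_\pi=p_z\Big(\int(\bar F-F_z)\,d\pi_z+\sqrt{\beta V_z}\Big).$$

Apply Lemma 3.1 and sum over cells. ∎

**Proof of Lemma 5.2.** In this proof, norms of functions are taken with respect to $\pi$.

*Weights.* For each cell,

$$\sum_{k\in z}p_k\int(1+\sqrt\beta h_k)^2d\pi_z\le(1+\beta)p_z.$$

This gives $\sum_{k\in z}p_k\|W_k\|_2^2\le1+\beta$. By Cauchy–Schwarz under $\pi_z$, it also gives $\sum_kp_k\langle f,W_k\rangle_\pi^2\le(1+\beta)\|f\|_2^2$ for every $f$. Sum the latter over an orthonormal basis of the polynomial space of a cube. For every $j\le J+1$ and every cube $Q$ of level $j'=\min(j,J)$, we obtain

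$$\sum_{k\in Q}p_k\|W_{k,j}\|_2^2\le M:=(1+\beta)\binom{q+D}D=\widetilde O(1).\tag{4}$$

For $k\in Q$, the function $W_{k,j}$ is supported on $Q$, so $\|W_{k,j}\|_1^2\le\pi(Q)\|W_{k,j}\|_2^2$. Also $\pi(Q)=\sum_{k\in Q}p_k$. Together with (4), Cauchy–Schwarz gives

$$\sum_kp_k\|W_{k,j}\|_1\le\sqrt M,\qquad\sum_kp_k\|W_k\|_2\le\sqrt{CM2^{DJ}}\le\sqrt{CMT}.\tag{5}$$

*Bias.* By Proposition 3.2 and Lemma A.1(iii), replacing $\hat g_{t,j}$ by $g_{t,j}(\phi_t(K_t))$ changes $\mathbb E_{\rm path}X_k$ by at most $CJ\sum_j\|W_{k,j}\|_1$. After the replacement, the expectation is $\sum_{t,j}\langle g_{t,j}\circ\phi_t,W_{k,j}\rangle_\pi$.

For $j\le J$, the difference $W_k-W_{k,j}$ is supported on the level-$j$ cube of $k$ and is orthogonal to its polynomial space. By Lemma A.1(iv), replacing every $W_{k,j}$ by $W_k$ changes the sum by at most $CLJT^{-2}\|W_k\|_2$. The result is $\langle F,W_k\rangle_\pi$. Take $b_k$ to be the sum of the two errors and use (5).

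*Second moment.* By Lemma A.1(iii), we may take $\bar X_k=C\sum_j2^{-j}\sum_t|W_{k,j}(K_t)|$. Consider times $s,t$ whose smallest common interval has level $i\le J$. There are at most $L^22^{-i}$ such pairs. We claim that

$$\sum_kp_k\,\mathbb E|W_{k,j}(K_s)W_{k,j}(K_t)|\le CM2^{D\min(i,j)}.\tag{6}$$

If $i\ge j'$, bound each expectation by $\|W_{k,j}\|_2^2$ and use (4).

If $i<j'$, the two gains are independent given their common level-$i$ cube. Let $Q\subset Q'$ be the cubes of $k$ at levels $j'$ and $i$. The expectation equals $\|W_{k,j}\|_1^2/\pi(Q')$, which is at most $\|W_{k,j}\|_2^2\,\pi(Q)/\pi(Q')$. By (4), each $Q'$ contributes at most $M$. This proves (6).

Cauchy–Schwarz over $j$ now yields

$$\sum_kp_k\mathbb E\bar X_k^2\le CJML^2\sum_{i,j}4^{-j}2^{-i}2^{D\min(i,j)}.$$

Each summand is at most $2^{(D-3)\min(i,j)}\le2^{(\bar D-3)J}$. ∎

## C Proofs for Lemmas 5.3, 5.4 and 5.5 in Section 5.2

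**Proof of Lemma 5.3.** Start from $x^{(0)}=(\theta,\sigma_0,0,\dots,0)$, where $\sigma_0$ is the previous output. For $a=0,\dots,N-1$, use the dynamics

$$x^{(a+1)}=\tfrac14\big(x_1^{(a)},\,x_2^{(a)},\,-\eta u_j^{(a)},\,0,\dots,0\big)+\mathbf 1\{a=N-1\}\,4^{-N}\mu\,\mathbf e_i.$$

Put $\sigma_{a+1}=-\eta4^au_j^{(a)}$. Then $4^ax^{(a)}=(\theta,\sigma_a,0,\dots,0)$ for $a<N$, and

$$4^Nx^{(N)}=(\theta,\sigma_N,0,\dots,0)+\mu\mathbf e_i.$$

The multiplier is affine in $x^{(N-1)}$. These steps have $\|A_t\|+\|B_t\|\le1/4+C\eta$ and $\|w_t\|\le2$.

Since $\|\alpha\|\le1/2$, we can recover $(\theta,\sigma_N)$ as an affine function of $4^Nx^{(N)}$ with bounded coefficients. The reply in (i) equals $4^Nu_j^{(N)}+\sigma_N/\eta$. Hence $U\theta+bd+w$ is affine in $(x^{(N)},u^{(N)})$. Its linear part is $O(4^N\eta)=o(1)$, and its constant part is $w+O(\eta)$, which has norm at most $4$. This defines the last step. Claim (ii) follows from the formulas for the states.

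For (iii), contraction and $\|w_t\|\le4$ give $\|x_t^K\|\le8$. Under the policy $K$,

$$\sigma_{a+1}=-\eta\,(K_{j1}\theta_1+K_{j2}\theta_2+K_{j3}\sigma_a),\qquad0\le a<N.$$

This map is an $\eta$-contraction, so $|\sigma_N-\sigma_{N-1}|\le C\eta^{N-1}\le CT^{-3}$. Finally, $d=\mu K_{ji}+K_{j3}(\sigma_N-\sigma_{N-1})$. ∎

**Proof of Lemma 5.4.** Condition on all randomness, including the controller's, except for three things: $\Lambda_e$, the noises of the ledger of round $e$, and the multiplier noises of round $e$. Under every distribution considered, these remain independent with their original laws.

Let $O$ list, in time order, the $5D-1$ shown values of this ledger and the $D$ numbers $\mu-3$ from the second rebate queries. By Lemma 5.3(ii), all controls through the end of the next audit are causal functions of $O$. The density of $O$ given $\Lambda_e=\Lambda$ has the form

$$\prod_i\varpi\big(O_i-\mathrm{shift}_i(\Lambda,O_{<i})\big).$$

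Let $G$ be the event that round $e$ is regular and $\|O\|_\infty\le3/2$. It is determined by $O$. On $G$, every shift is at most $C\eta^2\le\eta$, for every value of $\Lambda$. Each factor is then within a factor $\exp(1)$ of $\varpi(O_i)$. Consequently, on $G$, each of the $3^{4D}$ values of $\Lambda$ has posterior probability at least $c$.

One of these values is the sign pattern of $(k_{e,\tau}-k_{e+1,l(\tau)})_\tau$. Therefore

$$\mathbb E[\mathsf a_e\mid O]\ge c\eta^{5D+1}\mathsf m_e\mathbf 1_G.$$

If the round is regular but $G$ fails, some noise exceeds $5/4$ in absolute value. This has probability at most $Ce^{-1/(4\eta)}$. Since $\mathsf m_e\le C$, the lemma follows. ∎

**Proof of Lemma 5.5.** For $K\in[-\kappa,\kappa]^D$, let $H_e(K)$ be the test and rebate charge of round $e$ that would result if every normalized reply were the corresponding entry of $K$.

*All gains tie under $\mathbb P_0$.* For a noise $\nu$ and $|y|\le1$, we have $\mathbb E|y+\nu|=\mathbb E|\nu|+\varpi_0y^2$. The expected test charge is thus a constant plus $\gamma\varpi_0\varsigma^2\|K\|_F^2/6$. The expected rebate is $-\gamma'\eta^3\|K\|_F^2/3$. These cancel by the choice of $\gamma'$.

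*The planted gain wins under $\mathbb P_v$.* We have $\int|s+y|\psi(s)\,ds=2\Psi(-y)$. Hence (2) lowers $\mathbb EH_e(K)$ by

$$\Delta_v(K)=-\gamma(\varsigma r)^2\,\mathbb E\big[\chi(\Gamma,\nu)\,\Psi(\langle\Gamma,v-K\rangle/r)\big]\le\Delta_v(v)=\Delta.$$

If $\|K-v\|_1>r$, some $l$ has $\varrho=|K_l-v_l|/r\ge1/D$. As a function of $\Gamma_l$, the cosine has frequency $\varrho/\eta$, while the cutoffs have derivative $O(\varrho)$. One integration by parts gives $|\Delta_v(K)|\le C\eta\Delta\le\Delta/4$.

The vector $\bar K_e$ is independent of the test type, the genuine-test variables and the rebate variables of round $e$. Decoy charges do not depend on the replies. It follows that

$$\mathbb E_0[H_e(\bar K_e)-H_e(0)]=0,\qquad\mathbb E_v[H_e(\bar K_e)-H_e(v)]\ge\tfrac34\Delta\,\mathbb P_v(\|\bar K_e-v\|_1>r).\tag{7}$$

*Inconsistency does not pay.* In a regular round, every normalized reply is within $\mathsf m_e$ of the corresponding entry of $\bar K_e$. The actual test and rebate charge is therefore at least $H_e(\bar K_e)-C\gamma\mathsf m_e$.

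In any round, $|H_e(\bar K_e)|\le C\gamma$, the test charge is nonnegative, and the rebates total at least $-C\gamma\sum_{t\in\text{round}}\|u_t\|$. The total shortfall over the at most $2\mathsf P$ irregular rounds is thus at most $C\gamma\mathsf P$.

By Lemma 5.3(iii), a policy $K\in\mathcal K$ pays $8T+\sum_eH_e(K)+o(1)$. Therefore

$$\mathcal R_{[T]}(K)\ge(2-C\gamma)\mathsf P+\sum_e(\mathsf a_e-C\gamma\mathsf m_e)+\sum_e\big(H_e(\bar K_e)-H_e(K)\big)-o(1).$$

Take expectations, and use Lemma 5.4, (7) and $\gamma=o(\eta^{5D+1})$. ∎

## D Proof of Lemma 5.6 in Section 5.2

Let $\Omega$ collect the controller's randomness and all of the environment's randomness other than the test variables and the fields $\Theta_e$. It has the same law under $\mathbb P_0$ and $\mathbb P_v$. Given $\Omega$, the trajectory is a function of the test observations $(o_e,\zeta_e)_{e\le E}$. Within a test, the $l$-th reply is a function of the past and of $o_1,\dots,o_{l-1}$.

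**Step 1: the signal.** Write $s=\zeta/(\varsigma r)$. By (2), planting $v$ adds $\varpi_0^DI_v(o,s;K_e)$ to the density of $(o,\zeta)$ in a genuine test, where

$$I_v(o,s;K)=2^{-D}\int\chi\big(\Gamma,o-y(\Gamma,K)\big)\,\psi\big(s-\langle\Gamma,K-v\rangle/r\big)\,d\Gamma.$$

Both $I_v$ and $\Theta_e$ integrate to zero in $s$. Given the past, the law of $o_e$ therefore depends on neither $v$ nor $\Theta_e$.

**Step 2: distant replies see no signal.** We claim that, even for unbounded replies,

$$\iint\mathbf 1\{\|K_e-v\|_1\ge r\}\,|I_v(o,s;K_e)|\,d\zeta\,do\le T^{-3}.\tag{8}$$

Fix $(o,\zeta)$, write $K=K_e$, and choose $l$ with $\varrho=|K_l-v_l|/r\ge1/D$. We have $\psi(s)=\mathrm{Re}(e^{\mathrm is/\eta}\tilde\chi(s))$, where $\tilde\chi$ is supported in $(-1/2,1/2)$ and has derivatives bounded uniformly in $\eta$. Also $|\partial y_{l'}/\partial\Gamma_l|\le|K_l|\le C\varrho$ for every $l'$.

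As a function of $\Gamma_l$, the integrand thus has frequency $\varrho/\eta$, and its amplitude has $N$-th derivative at most $C\varrho^N$. Integrating by parts $N$ times gives

$$|I_v|\le C\eta^N\int_{[-1,1]^D}\mathbf 1\Big\{\|o-y(\Gamma,K)\|_\infty\le\tfrac12,\ \big|s-\langle\Gamma,K-v\rangle/r\big|\le\tfrac12\Big\}\,d\Gamma.$$

For fixed $\Gamma$, integrate the indicator over $\zeta$, and then over $o_D,\dots,o_1$. Since $y_l$ depends only on $o_1,\dots,o_{l-1}$, the result is at most $1$. This proves (8).

**Step 3: nearby replies see a shift of the decoy.** Let $h(a)=\min(1,(2-a)_+)$, and define

$$S_v(K)=8\varsigma r\,h(\|K-v\|_1/r)\,I_v(\cdot,\cdot\,;K).$$

This function has mean zero in $s$ and is supported in $\{\|o\|_\infty\le3/4,\ |s|\le3\}$. It satisfies $\|S_v(K)\|_\infty\le1/2$.

For $f=\sum f_\omega\varphi_\omega$, put $\|f\|_{\mathcal H}^2=\sum f_\omega^2/\lambda_\omega^2$. Parseval's identity gives $\|f\|_{\mathcal H}\le C\eta^{-1}\|f\|_{C^{D+2}}$. When $\|K-v\|_1\le2r$, the derivatives of $I_v$ in $(o,s,(K-v)/r)$ up to order $D+3$ are at most $C\eta^{-D-3}$. Consequently, for all $K$ and $K'$,

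$$\|S_v(K)\|_{\mathcal H}\le C\eta^{-3}r,\qquad\|S_v(K)-S_v(K')\|_{\mathcal H}\le C\eta^{-3}\min(r,\|K-K'\|_1).$$

For each $K$, at most one $v$ has $S_v(K)\ne0$. Hence

$$\sum_v\|S_v(K)-S_v(K')\|_{\mathcal H}^2\le C\eta^{-6}\,r\min(r,\|K-K'\|_1).\tag{9}$$

Each $\Theta_e$ is a sum of at most $\log_2T+1$ increments, and $\sum\lambda_\omega\le C\eta$. By Minkowski's inequality, $\|\Theta_e\|_\infty$ has $L_p$ norm at most $C_p\eta\log T$ for every $p$. Markov's inequality with a large fixed $p$ gives

$$\mathbb P(\|\Theta_e\|_\infty>1/2)\le T^{-3}.\tag{10}$$

Suppose $\|\Theta_e\|_\infty\le1/2$. On the support of $S_v$, the decoy density of $(o,\zeta)$ is $\varpi_0^D(1+\Theta_e)/(8\varsigma r)$. Genuine tests and decoys are equally likely. Therefore the density of $(o,\zeta)$ under $\mathbb P_v$ with field $\Theta_e$ equals its density under $\mathbb P_0$ with field $\Theta_e+S_v(K_e)$, plus the remainder $\frac12\varpi_0^D(1-h)I_v$. By (8), this remainder has $L_1$ norm at most $T^{-3}$.

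**Step 4: information requires movement.** Consider the transcript consisting of $\Omega$ followed by the triples $(o_e,\tilde\Theta_e,\zeta_e)$, in that order. Here $\tilde\Theta_e=\Theta_e$ under $\mathbb P_0$, and $\tilde\Theta_e=\Theta_e+S_v(K_e)$ under $\mathbb P_v$. The vector $K_e$ is determined before $\tilde\Theta_e$. Under $\mathbb P_v$,

$$\tilde\Theta_e=\tilde\Theta_{\mathrm{pa}(e)}+\Xi_e+S_v(K_e)-S_v(K_{\mathrm{pa}(e)}),\tag{11}$$

with the convention $S_v(K_0)=0$.

Let $\mathbb Q_v$ be the transcript law that uses (11) for the fields, and the conditional laws of $\mathbb P_0$ for $o_e$ and $\zeta_e$. Couple $\mathbb Q_v$ with $\mathbb P_v$ one variable at a time. Step 3 and (10) show that their total variation distance is at most $2ET^{-3}\le1/T$.

The laws $\mathbb P_0$ and $\mathbb Q_v$ differ only by predictable Gaussian shifts. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q_v)=\frac12\sum_e\mathbb E_0\|S_v(K_e)-S_v(K_{\mathrm{pa}(e)})\|_{\mathcal H}^2.$$

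Each integer belongs to at most $\log_2T+1$ of the intervals $[\mathrm{pa}(e),e)$, because intervals of the same length are disjoint. In particular, at most that many rounds have $\mathrm{pa}(e)=0$. The triangle inequality also gives

$$\min(r,\|K_{e+1}-K_e\|_1)\le\mathsf m_e+\mathsf m_{e+1}+\mathbf 1\{e\text{ or }e+1\text{ is irregular}\}.$$

The right side sums to at most $4\mathsf M$. Since $\min(r,\|\cdot\|_1)$ is subadditive, (9) yields

$$\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb Q_v)\le C\eta^{-6}\,r\,(1+\mathbb E_0\mathsf M)\log T.$$

Divide by $|\mathcal V|\ge cr^{-D}$, and apply Pinsker's and Jensen's inequalities. The trajectory is a function of the transcript, so the lemma follows. ∎
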